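# A Converse to Matrix Completion with Fewer Entries per Column than the Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incomplete datasets are routinely modeled as low-rank, and one would like to confirm this from the data. Existing converses to low-rank matrix completion (LRMC) show that a generic matrix of higher rank admits no rank-$r$ fit. They need columns with at least $r+1$ observed entries, since otherwise a fit always exists. If the columns are independent draws from one law, however, one can try to fit a rank-$r$ *law*.**

**We determine, for every sampling pattern, when such a fit certifies the rank. The answer depends on the tails of the data. Under uniform sampling, the necessary and sufficient number of entries per column is $2$ with finite variance, $\lceil r/2\rceil+1$ with a finite $p$th moment for $1\le p<2$, and $\lceil 2(r+1)/3\rceil$ for $p<1$ or without moments. Below these thresholds, almost every $r$-dimensional subspace, in any ambient dimension, carries an absolutely continuous law that is indistinguishable from a full-rank one. For lighter tails, the same thresholds determine the exact exponent of sensitivity to outliers.**

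## I. Introduction

Methods for LRMC recover a $d\times N$ matrix $\mathbf X$ from some of its entries, provided that its rank is small [1, 2]. Pimentel-Alarcón and Nowak [3] asked whether this premise can be checked. They gave sampling conditions under which a generic matrix that admits a rank-$r$ fit cannot have larger rank. Ashraphijuo, Wang and Aggarwal [4] extended this to other data models.

These results need columns with more than $r$ observed entries. Otherwise every $r$-dimensional subspace in general position fits the data. But the columns in [3] are random, and an exact fit ignores what their distribution reveals.

To see what is ignored, take $d=3$ and observe two entries per column. Suppose the observed pairs are distributed as they would be under some law on the plane $x_1+x_2+x_3=0$. With finite variance, the pairs determine $\mathsf E(x_1+x_2+x_3)^2$, so the columns really lie in that plane.

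The genericity assumption of [3] does not provide a variance. For $d=3$ the conclusion turns out to hold anyway. For $d=4$ and the hyperplane $x_1+\dots+x_4=0$ it fails, even if all moments of order below $2$ are finite. This suggests the following question.

**Problem 1.** *For which samplings, and under which moment assumptions, does the existence of a rank-$r$ law with the observed marginals imply that* $\operatorname{rank}(\mathbf X)\le r$?

Two lines of work come close. The first learns subspaces of bounded data from as few as two entries per column, by estimating second moments [5, 6]. The argument with the square also appears in [7, Remark 2.10], and we claim no novelty for the finite-variance case.

The second shows that marginals need not determine the expectation of a sum of nonintegrable variables. This goes back to Simons [8]; see also [9]. Closest to us, Whitmeyer [10] uses 1-stable laws to obtain such examples with equal higher-dimensional marginals. Those examples concern one linear form, and they necessarily lack a first moment. We need laws whose supports have different dimensions. We also need them for generic subspaces of arbitrary codimension, and with moments of every order below $2$.

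In this paper we solve Problem 1 for all samplings and all moment exponents. For uniform sampling we show that genericity does not change the answer. We then quantify what happens when the marginals match only approximately.

### Organization of the paper

Section II contains the model and the results, and Section III their consequences. Section IV gives a procedure for checking the rank from data. The proofs are in Section V.

## II. Model and main results

Fix $1\le r<d$. The columns of $\mathbf X$ are independent draws from a law $P$ on $\mathbb R^d$. The *span* of $P$ is the smallest linear subspace of probability one, and the *rank* of $P$ is its dimension. Almost surely, $\operatorname{rank}(\mathbf X)=\operatorname{rank}(P)$ for all large $N$.

A *sampling* is a nonempty family $\mathcal O$ of subsets of $\{1,\dots,d\}$. Each column is observed on some $\omega\in\mathcal O$, chosen independently of $\mathbf X$, and every $\omega$ recurs infinitely often as $N\to\infty$. A set of rows is *observed* if it is contained in a member of $\mathcal O$.

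The data reveal exactly the marginals $P_\omega$, $\omega\in\mathcal O$. Two laws *agree* if these marginals coincide.

**Definition 1.** *Let $0\le p<\infty$. The sampling* certifies rank $r$ with $p$ moments *if, whenever $P$ and $Q$ agree, have finite $p$th moments, and $\operatorname{rank}(Q)\le r$, we have $\operatorname{rank}(P)\le r$.*

The case $p=0$ assumes nothing about the laws. Our conditions concern a set $T$ of $r+1$ rows. Parts of a partition may be empty.

> **(C0)** $T$ has a partition $A_1,A_2,A_3$ in which the union of any two parts is observed.
>
> **(C1)** $T$ has a partition $A,B$ in which $B$ is observed, and $A\cup\{i\}$ is observed for every $i\in T$.
>
> **(C2)** Every pair of rows in $T$ is observed.

Each condition implies the next.

**Definition 2 (Order).** *The* order *of $\mathcal O$ is the least $k\in\{0,1,2\}$ such that every set of $r+1$ rows satisfies* **C**$k$. *It is $\infty$ if there is no such $k$.*

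**Example 1.** *Let $d=5$ and $r=4$. The sampling $\{1234,125,345\}$ has order $0$. The sampling $\{123,124,125,345\}$ has order $1$. The sampling by all pairs has order $2$.*

Our first theorem answers Problem 1: the order is exactly the number of moments required.

**Theorem 1.** *A sampling of order $k$ certifies rank $r$ with $p$ moments if and only if $p\ge k$. In that case, the laws in Definition 1 have the same span.*

When $d>r+1$, the counterexamples behind Theorem 1 vanish on some rows. One might hope to exclude them with the assumption of [3]:

> **(A1)** The law is absolutely continuous with respect to Lebesgue measure on a subspace in general position.

Here $S$ is in *general position* if its projection onto any $\dim S$ coordinates is bijective.

Our main result shows that under uniform sampling, **A1** does not help. Let $\mathcal O_\ell$ consist of all sets of $\ell$ rows.

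**Theorem 2.** *For $2\le\ell\le d$, the order of $\mathcal O_\ell$ is*

$$
k=\begin{cases}0&\text{if } 3\ell\ge 2r+2,\\ 1&\text{if } 3\ell\le 2r+1\text{ and }2\ell\ge r+2,\\ 2&\text{if } 2\ell\le r+1.\end{cases}
$$

*Suppose $k\ge1$. For almost every $r$-dimensional subspace $S$, there are a law $Q$, absolutely continuous on $S$, and a law $P$, absolutely continuous on $\mathbb R^d$, which agree and have finite moments of every order below $k$. If $3\ell\le2r$, then $\mathbb R^d$ may be replaced by any subspace $V\supsetneq S$.*

One entry per column never suffices, since a law then agrees with the product of its marginals. So, with or without **A1**, the necessary and sufficient number of entries per column is

$$
\ell_p(r)=\begin{cases}\lceil 2(r+1)/3\rceil&\text{if }0\le p<1,\\ \lceil r/2\rceil+1&\text{if }1\le p<2,\\ 2&\text{if }p\ge2.\end{cases}
$$

By Theorem 1, this many entries also identify the subspace. Knowing the rank beforehand saves at most one of them.

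**Corollary 1.** *If $2\le \ell\le\ell_p(r)-2$, there are two laws on different $r$-dimensional subspaces that satisfy* **A1**, *have finite $p$th moments, and agree on $\mathcal O_\ell$.*

The order still matters when there are moments to spare. We measure how far the bulk of $P$ is from rank $r$ by

$$
\Delta(P)=\min_{\dim S=r}\mathsf E_P\big[\operatorname{dist}(x,S)^2\,\mathbf 1\{\|x\|\le1\}\big].
$$

Let $D_p(\eta)$ be the supremum of $\Delta(P)$ over all pairs $P,Q$ such that $\operatorname{rank}(Q)\le r$, both laws satisfy $\mathsf E\|x\|^p\le1$, and $P_\omega,Q_\omega$ are within total variation distance $\eta$ for every $\omega\in\mathcal O$.

**Theorem 3.** *Let $\mathcal O$ have order $k$, and let $0<p<\infty$ with $p\ge k$. For every $\epsilon>0$ there are $c,C>0$ such that*

$$
c\,\eta^{1-k/p+\epsilon}\le D_p(\eta)\le C\,\eta^{1-k/p}\qquad\text{for all }0<\eta<1.
$$

## III. Why does this matter?

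Take $r=100$. Certification by an exact fit needs columns with $101$ entries. Theorem 2 lowers this to $68$, with no assumption on the law. A finite mean lowers it to $51$. A finite moment of order $1.99$ brings no further gain, and a finite variance lowers it to $2$.

Below these thresholds, more columns cannot help. For every $N$, the observed entries of a full-rank population can have exactly the same distribution as those of a rank-$r$ population.

The thresholds also affect light-tailed data. Corrupting each observed column with probability $\eta$ moves the marginals by at most $\eta$. Under a fourth-moment bound, Theorem 3 says that the departure from rank $r$ that can be hidden in this way is about $\eta^{1/2}$ with $2$ to $50$ entries per column. It is about $\eta^{3/4}$ with $51$ to $67$ entries, and about $\eta$ from $68$ on.

These guarantees concern the rank and the subspace. An individual column with fewer than $r$ entries still cannot be completed.

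## IV. Solving Problem 1 in practice

Suppose $T$ satisfies **C**$k$, and let $a$ be a unit vector supported in $T$. We test the relation $a\cdot x=0$ with a function $F_a$ whose mean can be estimated from incomplete columns.

For $k=2$, let $F_a(x)=(a\cdot x)^2$.

For $k=1$, put $u=a_A\cdot x_A$, $v=-a_B\cdot x_B$ and $\varphi(s)=\sqrt{1+s^2}$, and let

$$
F_a(x)=\varphi(v)-\varphi(u)-\varphi'(u)(v-u).
$$

For $k=0$, put $u_j=a_{A_j}\cdot x_{A_j}$. Draw $t$ from the standard Gaussian on the plane $t_1+t_2+t_3=0$, set $b_j=\mathbf 1\{u_j>t_j\}$, and let

$$
F_a(x)=\mathsf P_t(b_1=b_2=b_3)=1-\tfrac12\sum_{i<j}\mathsf P_t(b_i\ne b_j).\tag{1}
$$

The ingredients are classical. The second function is a Bregman divergence, which expresses the equality case of Jensen's inequality. Identity (1) holds because three bits contain either zero or two unequal pairs. It underlies the triangle inequalities of the cut polytope [11].

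**Lemma 1.** *We can write $F_a(x)=\sum_J f_{a,J}(x_J)$ over a fixed list of observed sets $J$, where each $f_{a,J}(x_J)$ is continuous in $(a,x_J)$ and at most $C(1+\|x_J\|)^k$ in absolute value. Moreover:*

1. *$F_a(x)\ge0$, with equality exactly when $a\cdot x=0$.*
2. *$F_a(x)\ge c\,(a\cdot x)^2$ when $\|x\|\le1$.*

*The constants $c,C>0$ depend only on $r$.*

> **Algorithm 1: Check whether the rows in $T$ are linearly dependent.**
>
> **Input:** The observed entries, and a set $T$ satisfying **C**$k$.
> - For each $J$, average $f_{a,J}$ over the columns in which $J$ is observed.
> - Let $\widehat F(a)$ be the sum of these averages.
>
> **Output:** $\widehat\kappa=\min_a\widehat F(a)$, over unit vectors supported in $T$.

**Lemma 2.** *If $P$ has a finite $k$th moment, then $\widehat\kappa\to\kappa:=\min_a\mathsf E_PF_a$ almost surely. The limit is zero if and only if the coordinates in $T$ satisfy a nontrivial linear relation $P$-almost surely.*

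*If $k=0$ and each average uses at least $n$ columns, then for every $P$, with probability at least $1-\epsilon$,*

$$
|\widehat\kappa-\kappa|\le C\sqrt{\frac{r+\log(1/\epsilon)}{n}},
$$

*where $C$ is an absolute constant.*

Under **A1**, one set $T$ is enough, because any $r+1$ coordinates are linearly independent when $\operatorname{rank}(P)>r$. Evaluating a candidate $a$ takes one pass over the data. We make no claim about the cost of minimizing over $a$.

## V. Proofs

We begin with the positive statements.

*Proof.* (Lemma 1) For $k=2$, expand the square.

For $k=1$, the term $\varphi(v)$ depends only on $x_B$. The rest is a sum of terms, each depending on some $x_{A\cup\{i\}}$. All terms grow at most linearly, because $|\varphi'|\le1$. Since $u-v=a\cdot x$, both inequalities follow from Taylor's theorem: $\varphi''$ is positive everywhere, and at least $2^{-3/2}$ on $[-1,1]$.

For $k=0$, (1) gives the decomposition. Its terms are continuous because each $t_j$ has a density. Up to a null set, the event $b_1=b_2=b_3$ is a triangle whose area is a constant times $(u_1+u_2+u_3)^2=(a\cdot x)^2$. When $\|x\|\le1$, this triangle lies in a fixed bounded set, on which the Gaussian density is bounded below. □

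*Proof.* (Lemma 2) The uniform strong law holds for families that are continuous in a compact parameter and have an integrable envelope [12]. This gives the convergence. The minimum defining $\kappa$ is attained by continuity, so Lemma 1 characterizes when it vanishes.

For $k=0$, each probability on the right of (1) is an average of indicators of symmetric differences of two halfspaces. These sets have VC dimension $O(r)$. Over a class of VC dimension $v$, empirical frequencies are uniformly within $C\sqrt{(v+\log(1/\epsilon))/n}$ of their means, with probability at least $1-\epsilon$ [13]. Apply this to the three terms. □

*Proof.* (Theorem 1, sufficiency) Let $S$ be the span of $Q$. Since $\dim S\le r$, the space $S^\perp$ is spanned by unit vectors with at most $r+1$ nonzero entries. For each such $a$, all terms of $F_a$ are integrable, so $\mathsf E_PF_a=\mathsf E_QF_a=0$. By Lemma 1, $a\cdot x=0$ holds $P$-almost surely. Thus the span of $P$ lies in $S$. Exchanging $P$ and $Q$ gives equality. □

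The negative statements rest on one construction. Fix subspaces $S\subsetneq V\subseteq\mathbb R^d$, and put

$$
V^\omega=\{x\in V:x_\omega=0\},\qquad S^\omega=S\cap V^\omega .
$$

For a subspace $K\subseteq S$, let $\mathcal O_K=\{\omega\in\mathcal O:S^\omega\subseteq K\}$. For $\omega\in\mathcal O_K$, let $U_\omega=K+V^\omega$, so that $U_\omega\cap S=K$. Group the members of $\mathcal O_K$ into *classes* according to the value of $U_\omega$. We consider four types of $K$:

- **(i)** There is at most one class.
- **(ii)** There are two classes, and each class $\mathcal C$ satisfies $S+\bigcap_{\omega\in\mathcal C}V^\omega=V$.
- **(iii)** There are two classes.
- **(iv)** There are three classes, and their subspaces $U_\omega$ are the kernels of three linearly independent functionals on $V$.

**Lemma 3.** *Suppose $S+V^\omega=V$ for every $\omega\in\mathcal O$. Suppose also that either $k=2$ and every subspace $K\subseteq S$ has type (i) or (ii), or $k=1$ and every such $K$ has one of the four types. Then there are agreeing laws $P$ and $Q$, absolutely continuous on $V$ and $S$ respectively, with finite moments of every order below $k$.*

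Call a finite signed measure *invisible* if its marginal on every $\omega\in\mathcal O$ is zero. We seek an invisible measure that is positive off $S$. We first find one up to a small error, by an inclusion–exclusion like that of the Hoeffding decomposition. We then remove the error by iteration, as in the proof of the open mapping theorem.

*Proof.* For signed measures on $V$, write $\|\mu\|_p=\int(1+\|x\|)^p\,d|\mu|$. This norm is submultiplicative under convolution. Write $\mu\succeq\nu$ if $\mu-\nu$ is nonnegative on $V\setminus S$. If $\mu$ has zero marginal on $\omega$, so does every convolution $\mu*\nu$. All $O(\cdot)$ bounds below are uniform for $y$ in bounded sets.

If $\gamma$ is a centered Gaussian with support $U$, then for $v$ in a bounded subset of $U$,

$$
\|(\delta_0-\delta_v)*\gamma\|_2=O(\|v\|),\qquad \|(\delta_0-\delta_v)*(\delta_0-\delta_v)*\gamma\|_2=O(\|v\|^2).\tag{2}
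$$

This follows from Taylor's formula, since the derivatives of the density are integrable against $(1+\|x\|)^2$.

**Step 1: cancelling the marginals in $\mathcal O_K$.** For each $K$ we construct a finite sum

$$
E_y=\sum_j(\delta_{\alpha_jy}-\delta_{\beta_jy}),\qquad y\in V,
$$

where $\alpha_j:V\to V$ and $\beta_j:V\to S$ are linear and $\alpha_0$ is the identity. Each $\omega\in\mathcal O_K$ will satisfy one of the following:

- **(a)** For all $y$, the marginal of $E_y$ on $\omega$ is zero.
- **(b)** $\|E_y*\gamma\|_2=O(\|y\|^k)$ for each centered Gaussian $\gamma$ with support $U_\omega$.

If there is no class, take $E_y=\delta_y-\delta_0$.

If there are one or two classes, we choose $v_1,v_2$ linear in $y$, with $y+v_1,\,y+v_2\in S$, and take

$$
E_y=\delta_y*(\delta_0-\delta_{v_1})*(\delta_0-\delta_{v_2})=\delta_y+\delta_{y+v_1+v_2}-\delta_{y+v_1}-\delta_{y+v_2}.
$$

The hypotheses allow the following choices.

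- In type (i), take $v_1=v_2\in U_\omega$. Then (2) gives (b) with exponent $2$.
- In type (ii), take $v_j$ in the intersection of the spaces $V^\omega$ of class $j$. This gives (a).
- In type (iii), take $v_j$ in the subspace $U_\omega$ of class $j$. Then (2) gives (b) with exponent $1$.

In type (iv), call the functionals $\xi_0,\xi_1,\xi_2$, with indices modulo $3$. Since $S+U_\omega=V\neq U_\omega$, there is $s\in S\setminus K$. Since $U_\omega\cap S=K$, we may normalize so that $\xi_i(s)=1$ for all $i$.

By independence, there are linear maps $\alpha_j$, with $\alpha_0$ the identity, such that $\xi_i(\alpha_jy)=\xi_{i+j}(y)$. Put $\beta_jy=\xi_j(y)s$. Then $\alpha_jy-\beta_{i+j}y\in\ker\xi_i$. Pairing the atoms of $E_y$ accordingly, (2) gives (b) for class $i$ with exponent $1$.

**Step 2: cancelling all marginals.** We claim that for every centered Gaussian $\gamma$ with support $K\subseteq S$, there are invisible measures $Z_y$ and nonnegative measures $W_y$ such that

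$$
Z_y+W_y\succeq\delta_y*\gamma,\qquad \|Z_y\|_2=O(1),\qquad\|W_y\|_2=O(\|y\|^k).\tag{3}
$$

We use downward induction on $\dim K$. Let $g_\omega$ and $h_\omega$ be the standard Gaussians on $S^\omega$ and $V^\omega$. Let $\mathcal B$ consist of the members of $\mathcal O_K$ that fail (a). Form the convolution products

$$
G=\prod_{\omega\in\mathcal O\setminus\mathcal O_K}(\delta_0-g_\omega),\qquad H=\prod_{\omega\in\mathcal B}(\delta_0-h_\omega).
$$

The measure $Z^0_y=E_y*\gamma*G*H$ is invisible, because for each $\omega$ one of its factors has zero marginal on $\omega$.

Write $Z_y^0=E_y*\gamma*G+\rho_y$. Each term in the expansion of $H-\delta_0$ contains some $h_\omega$ with $\omega\in\mathcal B$, and $\gamma*h_\omega$ is a centered Gaussian with support $U_\omega$. So (b) gives $\|\rho_y\|_2=O(\|y\|^k)$.

Next expand $\gamma*G=\gamma+\sum_i\pm\gamma_i$. By the definition of $\mathcal O_K$, each $\gamma_i$ is a centered Gaussian on a subspace of $S$ that strictly contains $K$. The sum is empty when $K=S$, which starts the induction. All terms of $E_y*\gamma*G$ that involve a $\beta_j$ are carried by $S$. Therefore

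$$
Z_y^0+|\rho_y|\succeq\delta_y*\gamma-\sum_{i,j}\delta_{\alpha_jy}*\gamma_i .
$$

Let $Z^{\gamma_i},W^{\gamma_i}$ be the families already constructed for $\gamma_i$. Then (3) holds with

$$
Z_y=Z^0_y+\sum_{i,j}Z^{\gamma_i}_{\alpha_jy},\qquad W_y=|\rho_y|+\sum_{i,j}W^{\gamma_i}_{\alpha_jy}.
$$

Both families are measurable in $y$. Indeed, they are built from finitely many Gaussians by translations linear in $y$, signed sums, and passage to total variation measures.

**Step 3: removing the error.** Use (3) with $\gamma=\delta_0$. For $n\ge1$ and $y\in V$, put $\sigma=n(1+\|y\|)$. Let $Z_y^{(n)},W_y^{(n)}$ be the images of $Z_{y/\sigma},W_{y/\sigma}$ under $x\mapsto\sigma x$. Then $Z^{(n)}_y$ is invisible and $Z^{(n)}_y+W_y^{(n)}\succeq\delta_y$. Since $\|y/\sigma\|\le1/n$, there is a constant $C$ such that for $0\le p\le2$,

$$
\|Z_y^{(n)}\|_p\le Cn^p(1+\|y\|)^p,\qquad\|W_y^{(n)}\|_p\le Cn^{p-k}(1+\|y\|)^p .
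$$

Let $\mu_0$ be the standard Gaussian on $V$, and define

$$
\zeta_n=\int Z^{(n)}_y\,\mu_{n-1}(dy),\qquad\mu_n=\int W_y^{(n)}\,\mu_{n-1}(dy).
$$

Each $\zeta_n$ is invisible, $\zeta_n\succeq\mu_{n-1}-\mu_n$, and

$$
\|\mu_n\|_p\le C^n(n!)^{p-k}\|\mu_0\|_p,\qquad\|\zeta_n\|_p\le Cn^p\|\mu_{n-1}\|_p .
$$

So for every $p<k$, we have $\mu_n\to0$ and $\zeta=\sum_n\zeta_n$ converges in $\|\cdot\|_p$. The sum is invisible, and telescoping gives $\zeta\succeq\mu_0$.

**Step 4: passing to absolutely continuous laws.** The negative part $\zeta^-$ is carried by $S$. Since $\mu_0(S)=0$, the positive part satisfies $\zeta^+\ge\mu_0$. The two parts have equal marginals, and hence equal mass. Normalize them to laws $P_0$ (from $\zeta^+$) and $Q_0$ (from $\zeta^-$).

Take independent $x_j\sim P_0$, $x_j'\sim Q_0$, and $z$ standard Gaussian on $S$. Let $P$ and $Q$ be the laws of

$$
z+\sum_{j\ge1}2^{-j}x_j\qquad\text{and}\qquad z+\sum_{j\ge1}2^{-j}x'_j .
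$$

The series converge almost surely and in $L^p$ for $0<p<k$, and the two laws agree. The term $z$ makes $Q$ absolutely continuous on $S$.

Finally, $P_0$ is a mixture that gives positive weight to $\mu_0$, so almost surely some $x_j$ is drawn from that component. Conditioning on the first such $j$ shows that $P$ is absolutely continuous on $V$. □

We first apply Lemma 3 to a hyperplane.

*Proof.* (Theorem 1, necessity) For a suitable set $T$ of $r+1$ rows, we use the space $V=\mathbb R^T$ of vectors supported in $T$, and $S=\{x\in V:\sum_ix_i=0\}$.

If $k=\infty$, choose $T$ containing an unobserved pair $\{i,j\}$. Let $Q$ be the standard Gaussian on $S$. Add a small positive number to entries $(i,j)$ and $(j,i)$ of its covariance. The result is positive definite on $V$, because the perturbation is positive on the all-ones vector. This gives a Gaussian of rank $r+1$ that agrees with $Q$.

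Now let $k\in\{1,2\}$, and choose $T$ failing **C**$(k-1)$. In both cases **C0** fails. Hence each set $T\setminus\omega$ is nonempty, and $S+V^\omega=V$.

Fix $K\subseteq S$. For $\omega\in\mathcal O_K$ and any $i\in T\setminus\omega$, we have $U_\omega=K+\mathbb Re_i$. So members of different classes miss disjoint subsets of $T$. Three pairwise disjoint missed sets could be enlarged to a partition satisfying **C0**. Thus there are at most two classes, and Lemma 3 applies when $k=1$.

Suppose $k=2$ and there are two classes. Take $\omega_0$ in the second, and put $A=T\setminus\omega_0$ and $B=T\cap\omega_0$. Since **C1** fails, some $A\cup\{i\}$ with $i\in T$ is unobserved. Every $\omega$ in the first class contains $A$, and therefore misses $i$. So $e_i$ lies in all the spaces $V^\omega$ of that class, and $S+\mathbb Re_i=V$. The same argument applies to the second class. Hence $K$ has type (ii), and Lemma 3 applies again. □

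For subspaces of higher codimension, we bound the number of classes by counting dimensions. Let $\mathcal X_m(S)$ be the set of $m$-tuples of distinct vectors in $\mathbb R^d$, each with at most $\ell$ nonzero entries, whose differences lie in $S^\perp$.

**Lemma 4.** *Let $r\ge2$ and $3\ell\le2r+1$. For almost every $r$-dimensional $S$:*

1. *No triple in $\mathcal X_3(S)$ is collinear.*
2. *$\dim\mathcal X_3(S)\le1$, and $\mathcal X_3(S)$ is empty if $3\ell\le2r$.*
3. *$\mathcal X_4(S)$ is empty.*

*Proof.* We may assume $S$ is in general position. The vectors of $S^\perp$ supported in $t$ given rows then form a space of dimension $\max\{t-r,0\}$.

The direction of a collinear triple thus has at least $r+1$ nonzero entries. In each of those rows, at least two of the three vectors are nonzero. This would force $3\ell\ge2r+2$, so the first claim holds.

Parametrize $S$ by a $d\times r$ basis matrix. Consider a semialgebraic family of tuples, of dimension at most $D$, in which the differences of each tuple span a space of dimension $j$. Each tuple imposes $jr$ independent linear conditions on the basis. The set of compatible pairs (tuple, basis) therefore has dimension at most $D+dr-jr$. So for almost every basis, the compatible tuples form a set of dimension at most $D-jr$. Our families are invariant under scaling, so this set is empty when $D\le jr$.

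For noncollinear triples, $D=3\ell$ and $j=2$. This proves the second claim.

For quadruples, note that $4\ell\le(8r+4)/3<3r+1$, so $4\ell\le3r$. Affinely independent quadruples have $D=4\ell$ and $j=3$, and are therefore excluded.

Any other quadruple in $\mathcal X_4(S)$ is coplanar with no three points collinear. It satisfies $\sum_i c_i\xi_i=0$, where $\sum_i c_i=0$ and all $c_i\ne0$. Up to scale, $c$ has two parameters. The differences span a plane in $S^\perp$, so the supports cover at least $r+2$ rows. For fixed supports and fixed $c$, each covered row imposes one independent linear condition on the entries. Hence we may take $D=2+4\ell-(r+2)\le2r$ and $j=2$, which excludes these quadruples too. □

*Proof.* (Theorem 2) The sizes of the three unions in **C0** add up to $2(r+1)$. A balanced partition makes the largest of them $\lceil2(r+1)/3\rceil$. So **C0** holds exactly when $3\ell\ge2r+2$. For $\ell\le r$, condition **C1** asks for $|A|\le\ell-1$ and $|B|\le\ell$, which is possible exactly when $2\ell\ge r+2$. Since **C2** holds, this gives the order.

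Now let $k\ge1$. Then $\ell\le r$, and $\ell\geq2$ forces $r\ge3$. If $k=2$, we also have $3\ell\le\frac32(r+1)\le2r$.

Take $S$ in general position and as in Lemma 4. It projects onto each $\mathbb R^\omega$, so $S+V^\omega=V$ for every $V\supsetneq S$. It remains to check the types in Lemma 3.

First let $V=\mathbb R^d$. Fix $K\subseteq S$ with $m\ge2$ classes. Let $L$ be the space of functionals on $S$ that vanish on $K$. For $\omega\in\mathcal O_K$ we have $S+U_\omega=V$ and $S\cap U_\omega=K$. So each $\lambda\in L$ has a unique extension $\xi_\omega(\lambda)$ to $\mathbb R^d$ that vanishes on $U_\omega$. Viewed as a vector, this extension is supported in $\omega$.

The linear map $\xi_\omega$ depends only on the class, and its image is $U_\omega^\perp$. Different classes therefore give different maps. For $\lambda$ outside finitely many proper subspaces of $L$, the $m$ extensions are distinct and form an element of $\mathcal X_m(S)$. Hence

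$$
\dim\mathcal X_m(S)\ge\dim L\ge1 .
$$

By Lemma 4, $m\le3$.

If $m=3$, Lemma 4 gives $3\ell=2r+1$ and $\dim L=1$. In particular $k=1$. The three extensions of a nonzero $\lambda$ are noncollinear, and they lie in an affine subspace that misses the origin. They are thus linearly independent, and $K$ has type (iv).

If $m=2$, then $K$ has type (iii), which suffices for $k=1$. For $k=2$, the difference of two distinct extensions has at least $r+1\ge2\ell$ nonzero entries. Each extension then has exactly $\ell$ nonzero entries, so its support determines $\omega$. Both classes are singletons, and $K$ has type (ii).

Finally, let $3\ell\le2r$ and take any $V\supsetneq S$. Each $U_\omega$ is replaced by its intersection with $V$, so classes can only merge. There were at most two, so each $K$ keeps its type or acquires type (i). Lemma 3 completes the proof. □

*Proof.* (Corollary 1) The hypothesis forces $p<2$ and $3\ell\le2(r-1)$. If $p\ge1$, it also forces $2\ell\le r-1$. So the last part of Theorem 2 applies at rank $r-1$, with order greater than $p$.

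Choose a generic subspace $S_0$ of dimension $r-1$, and distinct $r$-dimensional subspaces $S_1,S_2\supset S_0$ in general position. For $i=1,2$ we obtain agreeing laws $P_i$ on $S_i$ and $Q_i$ on $S_0$. The laws $P_1*Q_2$ and $Q_1*P_2$ have the required properties. □

It remains to combine the two halves of the argument quantitatively.

*Proof.* (Theorem 3) For the upper bound, let $S$ be an $r$-dimensional subspace carrying $Q$. In a basis matrix of $S$, choose the set $I$ of $r$ rows with the largest absolute determinant. By Cramer's rule, for each $i\notin I$ there is $a^i\in S^\perp$ supported in $I\cup\{i\}$, with $i$th entry $1$ and all entries in $[-1,1]$. Since $x-\sum_{i\notin I}(a^i\cdot x)e_i\in S$,

$$
\operatorname{dist}(x,S)^2\le\sum_{i\notin I}(a^i\cdot x)^2 .
$$

For $a=a^i/\|a^i\|$ we have $\mathsf E_QF_a=0$. Lemma 1 and Hölder's inequality give

$$
c\,\mathsf E_P\big[(a\cdot x)^2\mathbf 1\{\|x\|\le1\}\big]\le\mathsf E_PF_a\le C\sum_J\int(1+\|x_J\|)^k\,d|P_J-Q_J|\le C'\eta^{1-k/p}.
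$$

Summing over $i$ proves the upper bound.

For the lower bound with $k=0$, take $Q=\delta_0$. Let $P$ place mass $\eta$ uniformly on the unit ball and the rest at the origin.

For $k\ge1$, take the agreeing laws $P,Q$ from the proof of Theorem 1. Rescale both so that $P$ gives positive mass to the unit ball. Since $P$ is absolutely continuous on an $(r+1)$-dimensional subspace, $\Delta(P)>0$. Choose $0<q<k$ with $(k-q)/p\le\epsilon$, and put

$$
M=1+\mathsf E_P\|x\|^q+\mathsf E_Q\|x\|^q,\qquad R=\eta^{-1/p},\qquad\theta=\eta^{1-q/p}/M .
$$

Modify both laws as follows. A sample of norm at most $R$ is kept with probability $\theta$, and every other sample is replaced by $0$. Call the results $P'$ and $Q'$.

Their $p$th moments are at most $\theta MR^{p-q}=1$. By Markov's inequality, their marginals are within total variation distance $\theta MR^{-q}=\eta$. Moreover $\operatorname{rank}(Q')\le r$, and

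$$
\Delta(P')=\theta\,\Delta(P)\ge\frac{\Delta(P)}{M}\,\eta^{1-k/p+\epsilon}.\qquad\square
$$

## VI. Conclusions

When the columns are independent draws from one law, rank $r$ can be certified even if no column has $r+1$ observed entries. A sampling that certifies the rank at all needs exactly zero, one or two moments, according to three explicit conditions. Under uniform sampling these correspond to $\lceil2(r+1)/3\rceil$, $\lceil r/2\rceil+1$ and $2$ entries per column, and genericity improves none of them. The same conditions determine the exponent of sensitivity to outliers.

Three questions remain open. We have not characterized the nonuniform samplings that suffice under **A1** when $d>r+1$. Corollary 1 leaves a gap of one entry when the rank is known. We also do not know the optimal number of columns, and Algorithm 1 may need very many under uniform sampling.
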